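\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
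\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\tT}{\widetilde{\mathbf{T}}}
\newcommand{\tB}{\widetilde{\mathbf{B}}}
\newcommand{\tPhi}{\widetilde{\Phi}}

\begin{document}

\title[Block-Hankel Gaussian random matrices by interpolation]
{A Short Proof of the Spectral Convergence of Block-Hankel Gaussian Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 60B20; Secondary 15B52}
\keywords{Large random matrices, Hankel matrices, deterministic equivalents, Gaussian interpolation.}

\begin{abstract}
Let $\bW$ be obtained by stacking $M$ independent $L\times N$ Hankel matrices, each generated by a stationary circular complex Gaussian sequence. Loubaton and Mestre found a deterministic equivalent of the resolvent of $\bW\bW^H$ when $M\to\infty$ and $ML/N\to c>0$. They showed that normalized traces of the resolvent have variance $\mathcal{O}(\frac{1}{MN})$ and, if $\frac{L^{3/2}}{MN}\to0$, bias $\mathcal{O}(\frac{L}{MN})$. We give a short proof in which an exact formula for the bias replaces the stability analysis of the canonical equations. We keep their upper bound on the spectral densities and their summability condition on the covariances. Their lower bound on the spectral densities and the condition $\frac{L^{3/2}}{MN}\to0$ are not needed.
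\end{abstract}
\maketitle

\section{Introduction}

\subsection{The problem and the main result.}

Let $(w_m(n))_{1\le n\le N+L-1}$, $m=1,\ldots,M$, be independent centered circular complex Gaussian vectors such that
\[
\E\left[w_m(n)w_m^*(n')\right]=\frac{r_m(n-n')}{N},\qquad
r_m(k)=\int_0^1\mathcal{S}_m(\nu)e^{2\ii\pi\nu k}\,d\nu ,
\]
where $0\le\mathcal{S}_m\le s$ for some constant $s>0$. The object of this paper is the $ML\times N$ matrix $\bW$ with entries
\[
\bW_{(m,i),j}=w_m(i+j-1),\qquad 1\le m\le M,\quad 1\le i\le L,\quad 1\le j\le N,
\]
where $(m,i)$ labels row $(m-1)L+i$. We write $\hat\mu_N$ for the empirical eigenvalue distribution of $\bW\bW^H$. With $\R^+=[0,\infty)$ and $z\in\C\setminus\R^+$, we put
\[
\bQ(z)=(\bW\bW^H-z\bI)^{-1},\qquad \delta_z=\operatorname{dist}(z,\R^+).
\]
Besides $s$, the estimates involve the parameters
\[
c_N=\frac{ML}{N},\qquad \sigma^2=s\max(1,c_N),\qquad
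\kappa=\sum_{k\in\mathbb{Z}}\Big(\frac1M\sum_{m=1}^M|r_m(k)|^2\Big)^{1/2}.
\]

Define two linear maps by $\Phi(\tB)=\E[\bW\tB\bW^H]$ and $\tPhi(\bB)=\E[\bW^H\bB\bW]$. The canonical equations of the model are
\begin{equation}\label{eq:canonical}
\bT(z)=-\frac1z\Big(\bI_{ML}+\Phi(\tT(z))\Big)^{-1},\qquad
\tT(z)=-\frac1z\Big(\bI_N+\tPhi(\bT(z))\Big)^{-1}.
\end{equation}
Let $\mathfrak{S}_K$ be the class of functions $z\mapsto\int_{\R^+}(\lambda-z)^{-1}d\boldsymbol{\mu}(\lambda)$, where $\boldsymbol{\mu}$ is a positive $K\times K$ matrix-valued measure of total mass $\bI_K$.

\begin{thm}\label{thm:main}
Consider the above model, with $0\le\mathcal{S}_m\le s$ for every $m$. Statements (i)--(iii) hold for all $L,M,N\ge1$, all $z\in\C\setminus\R^+$ and all deterministic $ML\times ML$ matrices $\bA$.
\begin{itemize}
\item[(i)] Exactly one pair $(\bT,\tT)\in\mathfrak{S}_{ML}\times\mathfrak{S}_N$ solves \eqref{eq:canonical} on $\C\setminus\R^+$. Both $\|\bT(z)^{-1}\|$ and $\|\tT(z)^{-1}\|$ are at most $2(\sigma^4+|z|^2)/\delta_z$.
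\item[(ii)] The variance satisfies
\begin{equation}\label{eq:variance}
\Var\Big[\frac1{ML}\tr\big(\bA\bQ(z)\big)\Big]\le
\frac{32\,s\,|z|}{\delta_z^4}\;\frac1{MN}\;\frac1{ML}\tr(\bA\bA^H).
\end{equation}
\item[(iii)] If $\kappa<\infty$, the bias satisfies
\begin{equation}\label{eq:bias}
\Big|\frac1{ML}\tr\big[\bA\big(\E\bQ(z)-\bT(z)\big)\big]\Big|\le
\frac{2^{11}s\,\kappa\sqrt{c_N}\,|z|^2}{\delta_z^5}\;\|\bA\|\;\frac{L}{MN}.
\end{equation}
\item[(iv)] Let $M$ and $L$ depend on $N$ in such a way that $M\to\infty$ and $c_N\to c\in(0,\infty)$ as $N\to\infty$, while $s$ and $\kappa$ stay bounded. Let $(\bA_N)$ be deterministic with $\sup_N\|\bA_N\|<\infty$. Then, almost surely,
\begin{equation}\label{eq:as}
\frac1{ML}\tr\big[\bA_N\big(\bQ(z)-\bT(z)\big)\big]\to0\quad\text{for all }z\in\C\setminus\R^+ .
\end{equation}
Moreover, let $\mu_N$ be the probability measure with Stieltjes transform $\frac1{ML}\tr\bT$. Then, almost surely, $\int\phi\,d\hat\mu_N-\int\phi\,d\mu_N\to0$ for all bounded continuous functions $\phi$ on $\R^+$.
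\end{itemize}
\end{thm}

Theorem \ref{thm:main} contains the main results of Loubaton and Mestre \cite[(1.1)--(1.5) and Proposition 5.1]{LM17}, including the polynomial dependence of the constants on $|z|$ and $1/\delta_z$. It is stronger in two respects. First, \cite{LM17} assumes that the $\mathcal{S}_m$ are uniformly bounded away from zero. Second, the bias estimate of \cite{LM17} is proved when $\frac{L^{3/2}}{MN}\to0$, for $z$ in a set that depends on $N$.

\subsection{Motivation and idea of the proof.}

The matrix $\bW\bW^H$ is the sample covariance matrix of $M$ independent time series observed at $L$ consecutive lags. It arises in tests of independence, where a large $L$ is desirable \cite{LM17,LM20}.

The proof in \cite{LM17} shows that $\E\bQ$ solves \eqref{eq:canonical} approximately, and then that an approximate solution is close to the exact one. The second step is the long one. It requires intermediate deterministic equivalents, lower bounds on them, spectral norm estimates of the error and of its imaginary part, and the summation of several Neumann series of positive operators. The restriction on $L$ comes from this step.

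We avoid it altogether. After passing to a Hermitian matrix, we connect the solution of the canonical equations to the expected resolvent by a path of fixed points. The derivative along this path turns out to be a gradient with respect to the spectral parameter, which we allow to be a matrix. The bias is therefore the derivative of one scalar holomorphic function (Proposition \ref{prop:identity}). That function is built from covariances of traces of resolvents, so the variance estimate behind \eqref{eq:variance} bounds it. Cauchy's inequality then gives \eqref{eq:bias}.

\subsection{On the literature.}

White sequences were treated by Loubaton \cite{L16}, and correlated ones in \cite{LM17}. The later paper \cite{LM20} applies the method of \cite{LM17} to block correlation matrices, and obtains a bias of order $M^{-2}$ when $L=\mathcal{O}(N^\beta)$ with $\beta<4/5$. Two ingredients of \cite{LM17} are kept here. One is the summation over lags in Lemma \ref{lem:F}. The other is the construction of a fixed point by contraction and normal families, for which see also \cite{HLN}. Integration by parts combined with the Poincar\'e inequality is the method of \cite{PS}. Matrix-valued spectral parameters are used as in Haagerup and Thorbj{\o}rnsen \cite{HT}. Existence and uniqueness for general equations of the type \eqref{eq:dyson} below are due to Helton, Rashid Far and Speicher \cite{HRS}.

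The closest general result is that of Bandeira, Boedihardjo and van Handel \cite[Theorem 2.8]{BBvH}, who interpolate between a Gaussian matrix and its free model. A related interpolation appears in \cite{CGP}. For the present model, their theorem gives an error $\mathcal{O}(1/M)$ in spectral norm. This suffices for convergence, but not for the rate $\frac{L}{MN}=c_N/M^2$.

Our path \eqref{eq:path} is a matrix version of Pastur's equation for the deformed semicircle law \cite{PS}, and thus an instance of operator-valued subordination \cite{BMS}. No free probability is needed below. Shifting the spectral parameter to cancel the leading term of a derivative is the idea of the method of characteristics, see for instance \cite{vSW}. Choosing an interpolation self-consistently, so that only a fluctuation term survives, is the idea of the adaptive interpolation of Barbier and Macris \cite{BM}, which builds on the sum rules of Guerra \cite{G}. What we add is the identity \eqref{eq:identity}, of which we know no earlier occurrence, and its use in place of a stability estimate.

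\subsection{Notations and background.}

The dimensions $L,M,N$ are fixed until Section \ref{sec:as}. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\tr$ is the unnormalized trace. We write $\im\bB=(\bB-\bB^H)/(2\ii)$, $x^\circ=x-\E x$ and $\Var x=\E|x^\circ|^2$. The open upper half-plane is $\C^+$.

For a square matrix $\bB$ of size $ML+N$, the diagonal blocks of sizes $ML$ and $N$ are $\bB_{11}$ and $\bB_{22}$. Among matrices of this size we consider the convex sets
\[
\mathbb{H}=\{\bZ:\im\bZ>0\},\qquad \overline{\mathbb{H}}=\{\bB:\im\bB\ge0\},
\]
and we let $y(\bZ)$ be the smallest eigenvalue of $\im\bZ$.

Beyond elementary analysis, the proof uses three classical facts.

\smallskip\noindent\textbf{Gaussian calculus} \cite{PS,BLM}. Let $\bxi$ be a standard real Gaussian vector, and let $f$ be real-valued, $\mathcal{C}^1$ and $\theta$-Lipschitz. Then $\E[\xi_pf(\bxi)]=\E[\partial_pf(\bxi)]$, $\Var f(\bxi)\le\theta^2$, and $\mathbb{P}(|f(\bxi)^\circ|>\varepsilon)\le2e^{-\varepsilon^2/(2\theta^2)}$.

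\smallskip\noindent\textbf{Vitali's theorem.} Consider a locally uniformly bounded sequence of holomorphic functions on a connected open subset of $\C^d$. If it converges pointwise on a nonempty open subset, then it converges everywhere and its limit is holomorphic.

\smallskip\noindent\textbf{Stieltjes transforms} \cite{GT,AGZ}. Let $\bB$ be a holomorphic matrix function on $\C^+$ with $\im\bB\ge0$ and $-\ii y\bB(\ii y)\to\bI$ as $y\to\infty$. Then $\bB(\zeta)=\int_\R(x-\zeta)^{-1}d\boldsymbol{\gamma}(x)$ for a positive matrix-valued measure $\boldsymbol{\gamma}$ of mass $\bI$. Also, weak convergence of probability measures on $\R$ to a probability measure is equivalent to pointwise convergence on $\C^+$ of their Stieltjes transforms to that of the limit.

\section{The covariance operator}

We work with the Hermitian matrix $\bX$ and the linear map $\eta$ given by
\begin{equation}\label{eq:eta}
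\bX=\begin{pmatrix}0&\bW\\ \bW^H&0\end{pmatrix},\qquad
\eta(\bB)=\E[\bX\bB\bX]=\begin{pmatrix}\Phi(\bB_{22})&0\\0&\tPhi(\bB_{11})\end{pmatrix}.
\end{equation}
The off-diagonal blocks of $\eta(\bB)$ vanish by circularity. When $\bB$ is random, $\eta(\bB)$ means this deterministic map evaluated at $\bB$. The definition shows that $\eta$ commutes with $\im$, preserves $\overline{\mathbb{H}}$, and is symmetric:
\begin{equation}\label{eq:symmetric}
\tr[\bA\,\eta(\bB)]=\tr[\eta(\bA)\,\bB].
\end{equation}

Let $\bR_{m,K}=(r_m(i-i'))_{1\le i,i'\le K}$. This Toeplitz matrix has symbol $\mathcal{S}_m$, so $0\le\bR_{m,K}\le s\bI$. Let $\bJ_K^{(l)}$ be the $K\times K$ matrix whose $(i,i')$ entry is $1$ if $i-i'=l$ and $0$ otherwise. For $k\in\mathbb{Z}$ and $|l|<L$, put
\[
\bU_{k,l}=\diag\big(r_1(k),\ldots,r_M(k)\big)\otimes\bJ_L^{(l)},\qquad \bV_{k,l}=\bJ_N^{(l-k)}.
\]
Only finitely many of the $\bV_{k,l}$ are nonzero.

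\begin{lem}\label{lem:eta}
For every $\bB$, we have $\|\eta(\bB)\|\le\sigma^2\|\bB\|$ and
\begin{equation}\label{eq:quadratic}
\frac12\tr[\bB\,\eta(\bB)]=\frac1N\sum_{k,l}\tr(\bU_{k,l}\bB_{11})\,\tr(\bV_{k,l}\bB_{22}).
\end{equation}
Furthermore,
\begin{equation}\label{eq:sum}
\frac1N\sum_{k,l}\|\bU_{k,l}\|_F\,\|\bV_{k,l}\|_F\le2\kappa\sqrt{c_N}\,L .
\end{equation}
\end{lem}

\begin{proof}
The covariance of the entries of $\bW$ is
\begin{equation}\label{eq:cov}
\begin{split}
\E\big[\bW_{(m,i),j}\bW_{(m',i'),j'}^*\big]&=\frac{\delta_{m,m'}}{N}\,r_m(i-i'+j-j')\\
&=\frac1N\sum_{k,l}(\bU_{k,l})_{(m,i),(m',i')}\,(\bV_{k,l})_{j',j},
\end{split}
\end{equation}
because only $l=i-i'$, $k=l+j-j'$ can contribute to the sum. Hence
\[
\Phi(\bB_{22})=\frac1N\sum_{k,l}\tr(\bV_{k,l}\bB_{22})\,\bU_{k,l},\qquad
\tPhi(\bB_{11})=\frac1N\sum_{k,l}\tr(\bU_{k,l}\bB_{11})\,\bV_{k,l},
\]
which gives \eqref{eq:quadratic}. Inequality \eqref{eq:sum} holds because $\|\bU_{k,l}\|_F^2\le L\sum_m|r_m(k)|^2$, $\|\bV_{k,l}\|_F^2\le N$, and $l$ takes fewer than $2L$ values.

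The diagonal blocks of $\E\bX^2$ are $\diag(\bR_{1,L},\ldots,\bR_{M,L})$ and $\frac LN\sum_m\bR_{m,N}^T$, so $\|\E\bX^2\|\le\sigma^2$. For unit vectors $\mathbf{u},\mathbf{v}$, the Cauchy--Schwarz inequality now yields
\[
|\mathbf{u}^H\eta(\bB)\mathbf{v}|\le\|\bB\|\,\E\big[\|\bX\mathbf{u}\|\,\|\bX\mathbf{v}\|\big]\le\sigma^2\|\bB\|.\qedhere
\]
\end{proof}

\begin{rem}
The first line of \eqref{eq:cov} shows that $\Phi(\tB)=\Psi(\tB^T)$ and $\tPhi(\bB)=c_N\overline{\Psi}(\bB)^T$, where $\Psi$ and $\overline{\Psi}$ are the Toeplitzification operators of \cite[Section 2]{LM17}. Thus \eqref{eq:canonical} is the system (5.1)--(5.2) of that paper.
\end{rem}

\section{Variance estimates}

For $t\in[0,1]$ and a deterministic $\bO\in\mathbb{H}$, define
\[
\bG_t(\bO)=\big(\sqrt t\,\bX-\bO\big)^{-1}.
\]
Since $\im(\sqrt t\,\bX-\bO)\le-y(\bO)\bI$, the inverse exists and
\begin{equation}\label{eq:resolvent}
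\|\bG_t(\bO)\|\le\frac1{y(\bO)},\qquad \im\bG_t(\bO)=\bG_t(\bO)\,(\im\bO)\,\bG_t(\bO)^H\ge0 .
\end{equation}

\begin{lem}\label{lem:variance}
Let $\bA$ be deterministic, $f=\tr[\bA\bG_t(\bO)]$, and $\theta^2=\dfrac{t\,sL\,\|\bA\|_F^2}{N\,y(\bO)^4}$. Then
\[
\Var f\le2\theta^2,\qquad \mathbb{P}(|f^\circ|>\varepsilon)\le4e^{-\varepsilon^2/(4\theta^2)}\quad(\varepsilon>0).
\]
\end{lem}

\begin{proof}
Realize the vector $(w_m(n))_n$ as $(2N)^{-1/2}\bR_{m,N+L-1}^{1/2}(\bxi_m+\ii\bxi_m')$, where the $\bxi_m$ and $\bxi_m'$ together form a standard real Gaussian vector $\bxi$. Then
\begin{equation}\label{eq:series}
\bX=\sum_p\xi_p\bX_p
\end{equation}
with deterministic Hermitian matrices $\bX_p$. Each $w_m(n)$ occurs at most $L$ times in $\bW$, so
\[
\|\bX\|_F^2\le2L\sum_{m,n}|w_m(n)|^2\le\frac{sL}{N}\|\bxi\|^2 .
\]
By the resolvent identity and \eqref{eq:resolvent}, adding a Hermitian matrix $\bH$ to $\bX$ changes $f$ by at most $\sqrt t\,\|\bA\|_F\|\bH\|_F/y(\bO)^2$. So $f$ is a $\theta$-Lipschitz function of $\bxi$. It remains to apply the Gaussian inequalities to its real and imaginary parts.
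\end{proof}

The bias will be expressed through the scalar function
\begin{equation}\label{eq:F}
F_t(\bO)=\frac12\,\E\tr\big[\bG_t(\bO)^\circ\,\eta\big(\bG_t(\bO)^\circ\big)\big].
\end{equation}
It is holomorphic in $\bO\in\mathbb{H}$ and continuous in $(t,\bO)$.

\begin{lem}\label{lem:F}
If $\kappa<\infty$, then $|F_t(\bO)|\le\dfrac{4t\,s\kappa\sqrt{c_N}\,L^2}{N\,y(\bO)^4}$.
\end{lem}

\begin{proof}
Write $\bG=\bG_t(\bO)$. By \eqref{eq:quadratic}, the Cauchy--Schwarz inequality and Lemma \ref{lem:variance},
\begin{align*}
|F_t(\bO)|&\le\frac1N\sum_{k,l}\Big(\Var\tr(\bU_{k,l}\bG_{11})\;\Var\tr(\bV_{k,l}\bG_{22})\Big)^{1/2}\\
&\le\frac{2t\,sL}{N\,y(\bO)^4}\;\frac1N\sum_{k,l}\|\bU_{k,l}\|_F\|\bV_{k,l}\|_F .
\end{align*}
The claim follows from \eqref{eq:sum}.
\end{proof}

\section{Expectation of the resolvent}

We first construct the interpolation path, and then differentiate along it.

\begin{lem}\label{lem:path}
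For each $t\in[0,1]$ there is a holomorphic map $\bB_t:\mathbb{H}\to\overline{\mathbb{H}}$ such that
\begin{equation}\label{eq:path}
\bB_t(\bZ)=\E\,\bG_t\big(\bO_t(\bZ)\big),\qquad\text{where}\quad\bO_t(\bZ)=\bZ+(1-t)\,\eta\big(\bB_t(\bZ)\big).
\end{equation}
It is measurable in $t$, and satisfies $y(\bO_t(\bZ))\ge y(\bZ)$ and $\|\bB_t(\bZ)\|\le1/y(\bZ)$.

If $y(\bZ)>\sigma$, then $\bB_t(\bZ)$ is the only solution of \eqref{eq:path} in $\overline{\mathbb{H}}$, and $t\mapsto\bB_t(\bZ)$ is continuous on $[0,1]$ and $\mathcal{C}^1$ on $(0,1)$.
\end{lem}

\begin{proof}
For $\bB\in\overline{\mathbb{H}}$ we have $y(\bZ+(1-t)\eta(\bB))\ge y(\bZ)$. By \eqref{eq:resolvent}, the map
\[
\varphi_{t,\bZ}(\bB)=\E\,\bG_t\big(\bZ+(1-t)\eta(\bB)\big)
\]
therefore sends $\overline{\mathbb{H}}$ into itself and is bounded in norm by $1/y(\bZ)$. By the resolvent identity and Lemma \ref{lem:eta}, its Lipschitz constant and the norm of its differential are at most $\sigma^2/y(\bZ)^2$ on $\overline{\mathbb{H}}$.

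The iterates of $\varphi_{t,\bZ}$ started at $0$ are holomorphic in $\bZ$, continuous in $t$, and bounded by $1/y(\bZ)$. When $y(\bZ)>\sigma$, the map is a contraction, so the iterates converge to its unique fixed point, uniformly in $t$. By Vitali's theorem they converge for every $t$ and every $\bZ\in\mathbb{H}$. The limit $\bB_t(\bZ)$ is a fixed point, holomorphic in $\bZ$ and measurable in $t$.

When $y(\bZ)>\sigma$, uniform convergence gives continuity in $t$. The differential of $\bB\mapsto\bB-\varphi_{t,\bZ}(\bB)$ is then invertible, so the implicit function theorem gives the $\mathcal{C}^1$ property on $(0,1)$.
\end{proof}

At $t=1$ the path is the expected resolvent, $\bB_1(\bZ)=\E(\bX-\bZ)^{-1}$. At $t=0$, the matrix $\bB=\bB_0(\bZ)$ solves the deterministic equation
\begin{equation}\label{eq:dyson}
\bB=-\big(\bZ+\eta(\bB)\big)^{-1}.
\end{equation}
The next proposition, which is the main step of the paper, compares the two endpoints.

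\begin{prop}\label{prop:identity}
The function $\Lambda(\bZ)=\int_0^1F_t(\bO_t(\bZ))\,dt$ is holomorphic on $\mathbb{H}$. For every $\bZ\in\mathbb{H}$ and every square matrix $\bA$ of size $ML+N$,
\begin{equation}\label{eq:identity}
\tr\big[\bA\big(\E(\bX-\bZ)^{-1}-\bB_0(\bZ)\big)\big]=\frac{d}{du}\Lambda(\bZ+u\bA)\Big|_{u=0}.
\end{equation}
\end{prop}

\begin{proof}
The integrand is holomorphic in $\bZ$, measurable in $t$, and bounded by $2(ML+N)\sigma^2/y(\bZ)^2$. So $\Lambda$ is holomorphic and may be differentiated under the integral sign. Both sides of \eqref{eq:identity} are then holomorphic on the connected set $\mathbb{H}$, and it suffices to treat the case $y(\bZ)>\sigma$.

Fix such a $\bZ$ and $t\in(0,1)$. Write $\bB=\bB_t(\bZ)$, $\bO=\bO_t(\bZ)$ and $\bG=\bG_t(\bO)$, so that $\E\bG=\bB$. A dot denotes the derivative in $t$, and a prime the derivative with respect to $\bZ$ in the direction $\bA$. The differential of $\E\bG_t$ at $\bO$ is the map
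\[
\mathcal{K}(\bH)=\E[\bG\bH\bG],
\]
which, like $\eta$, is symmetric in the sense of \eqref{eq:symmetric}.

\emph{Derivative in $t$.} By \eqref{eq:series}, $\eta(\bH)=\sum_p\bX_p\bH\bX_p$ and $\partial\bG/\partial\xi_p=-\sqrt t\,\bG\bX_p\bG$. With the argument $\bO$ held fixed, integration by parts gives
\[
(\partial_t\E\bG_t)(\bO)=-\frac1{2\sqrt t}\sum_p\E[\xi_p\,\bG\bX_p\bG]
=\sum_p\E[\bG\bX_p\bG\bX_p\bG]=\E[\bG\,\eta(\bG)\,\bG].
\]
Differentiating \eqref{eq:path}, we get $\dot\bB=\E[\bG\eta(\bG)\bG]+\mathcal{K}(\dot\bO)$ and $\dot\bO=-\eta(\bB)+(1-t)\eta(\dot\bB)$. As $\bG-\bB=\bG^\circ$, this reads
\begin{equation}\label{eq:dot}
\dot\bB-(1-t)\,\mathcal{K}\big(\eta(\dot\bB)\big)=\E[\bG\,\eta(\bG^\circ)\,\bG].
\end{equation}

\emph{Derivative in $\bZ$.} We have $\bG'=\bG\bO'\bG$, $\bB'=\mathcal{K}(\bO')$ and $\bO'=\bA+(1-t)\eta(\bB')$. Therefore
\begin{equation}\label{eq:prime}
\bO'-(1-t)\,\eta\big(\mathcal{K}(\bO')\big)=\bA .
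\end{equation}

\emph{Pairing the two.} Since $\eta$ and $\mathcal{K}$ are symmetric, the operators on the left of \eqref{eq:dot} and \eqref{eq:prime} are transposes of each other for the trace pairing. Hence
\[
\tr(\bA\dot\bB)=\E\tr\big[\bO'\bG\,\eta(\bG^\circ)\,\bG\big]
=\E\tr\big[\bG'\,\eta(\bG^\circ)\big]
=\E\tr\big[(\bG^\circ)'\,\eta(\bG^\circ)\big],
\]
where the last step uses $\E\,\eta(\bG^\circ)=0$. By \eqref{eq:symmetric} and \eqref{eq:F}, the right-hand side equals $\big(F_t(\bO_t(\bZ))\big)'$. Integration over $t\in(0,1)$ gives \eqref{eq:identity}.
\end{proof}

\section{The deterministic equivalents}\label{sec:equivalents}

Every $z\in\C\setminus\R^+$ equals $\zeta^2$ for exactly one $\zeta\in\C^+$. From now on $z$ and $\zeta$ are related in this way. Note that
\begin{equation}\label{eq:delta}
\delta_z\le\big|z-|z|\big|=|\zeta|\,|\zeta-\zeta^*|=2|\zeta|\im\zeta .
\end{equation}
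We abbreviate $\bB_0(\zeta\bI)$ to $\bB_0(\zeta)$.

\begin{prop}\label{prop:T}
Statement (i) of Theorem \ref{thm:main} holds, and the solution is given by
\begin{equation}\label{eq:BT}
\bB_0(\zeta)=\zeta\diag\big(\bT(z),\tT(z)\big).
\end{equation}
In addition, $\mu_N([a,\infty))\le2\sigma^2/a$ for every $a>0$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:path} and analytic continuation, $\bB_0(\zeta)$ is the only holomorphic function $\C^+\to\overline{\mathbb{H}}$ that solves \eqref{eq:dyson} with $\bZ=\zeta\bI$. By \eqref{eq:eta}, a matrix $\zeta\diag(\bT,\tT)$ solves this equation if and only if $(\bT,\tT)$ solves \eqref{eq:canonical} at $z$. We also use the identity
\begin{equation}\label{eq:fractions}
\frac{\zeta}{x^2-\zeta^2}=\frac12\Big(\frac1{x-\zeta}+\frac1{-x-\zeta}\Big),\qquad x\in\R .
\end{equation}

\emph{Uniqueness.} If $(\bT,\tT)\in\mathfrak{S}_{ML}\times\mathfrak{S}_N$, then $\zeta\diag(\bT(\zeta^2),\tT(\zeta^2))$ is holomorphic on $\C^+$, and it takes values in $\overline{\mathbb{H}}$ by \eqref{eq:fractions}. If the pair solves \eqref{eq:canonical}, this function must be $\bB_0$.

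\emph{Existence.} Equation \eqref{eq:dyson} shows that $\bB_0(\zeta)$ is block diagonal. Together with $\|\bB_0(\ii y)\|\le1/y$, it also gives $-\ii y\bB_0(\ii y)\to\bI$. So $\bB_0(\zeta)=\int(x-\zeta)^{-1}d\boldsymbol{\gamma}(x)$ for a positive measure $\boldsymbol{\gamma}$ of mass $\bI$. The function
\[
-\bB_0(-\zeta^*)^H=\int\frac{d\boldsymbol{\gamma}(x)}{-x-\zeta}
\]
is holomorphic and takes values in $\overline{\mathbb{H}}$. Taking adjoints in \eqref{eq:dyson} shows that it solves the same equation as $\bB_0(\zeta)$, so the two coincide. Averaging them and using \eqref{eq:fractions}, we obtain
\[
\bB_0(\zeta)=\zeta\int\frac{d\boldsymbol{\gamma}(x)}{x^2-z}.
\]
Thus \eqref{eq:BT} defines a solution in $\mathfrak{S}_{ML}\times\mathfrak{S}_N$. Its measures are the diagonal blocks of the image of $\boldsymbol{\gamma}$ under $x\mapsto x^2$.

\emph{Bounds.} By \eqref{eq:dyson}, \eqref{eq:delta} and $\delta_z\le|z|$, the norms of $\bT(z)^{-1}$ and $\tT(z)^{-1}$ are at most
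\[
|\zeta|\Big(|\zeta|+\frac{\sigma^2}{\im\zeta}\Big)\le\frac{|z|^2+2\sigma^2|z|}{\delta_z}\le\frac{2(\sigma^4+|z|^2)}{\delta_z}.
\]
Finally, $\bI+\zeta\bB_0=-\eta(\bB_0)\bB_0$ has norm at most $\sigma^2/(\im\zeta)^2$. Take $\zeta=\ii\sqrt a$ and the normalized trace of the first block. This gives $\int\frac{\lambda}{\lambda+a}\,d\mu_N(\lambda)\le\sigma^2/a$, and the integrand is at least $1/2$ on $[a,\infty)$.
\end{proof}

\section{Convergence towards the deterministic equivalent}

Given an $ML\times ML$ matrix $\bA$, let $\widehat\bA=\diag(\bA,0)$, of size $ML+N$. From $(\bX-\zeta\bI)^{-1}=(\bX+\zeta\bI)(\bX^2-z\bI)^{-1}$ and \eqref{eq:BT}, we get
\begin{equation}\label{eq:blocks}
\tr\big[\widehat\bA(\bX-\zeta\bI)^{-1}\big]=\zeta\tr[\bA\bQ(z)],\qquad
\tr\big[\widehat\bA\bB_0(\zeta)\big]=\zeta\tr[\bA\bT(z)].
\end{equation}
Throughout this section $y=\im\zeta$, so that $1/y\le2|\zeta|/\delta_z$ by \eqref{eq:delta}.

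\subsection{Proof of \eqref{eq:variance} and \eqref{eq:bias}.}

Apply Lemma \ref{lem:variance} with $t=1$, $\bO=\zeta\bI$ and the matrix $\widehat\bA/(\zeta ML)$. Then $f=\frac1{ML}\tr[\bA\bQ(z)]$ and
\begin{equation}\label{eq:theta}
\theta^2=\frac{s}{|z|\,y^4}\;\frac1{MN}\;\frac{\|\bA\|_F^2}{ML}
\le\frac{16\,s\,|z|}{\delta_z^4}\;\frac1{MN}\;\frac{\|\bA\|_F^2}{ML}.
\end{equation}
This proves \eqref{eq:variance}.

For \eqref{eq:bias} we may assume $\|\bA\|=1$. Lemma \ref{lem:F} and the inequality $y(\bO_t(\bZ))\ge y(\bZ)$ give
\[
|\Lambda(\bZ)|\le\frac{2s\kappa\sqrt{c_N}\,L^2}{N\,y(\bZ)^4},\qquad \bZ\in\mathbb{H}.
\]
On the complex disc $|u|\le y/2$ we have $y(\zeta\bI+u\widehat\bA)\ge y/2$. By \eqref{eq:blocks}, Proposition \ref{prop:identity} and Cauchy's inequality on this disc,
\[
|\zeta|\,\big|\tr\big[\bA\big(\E\bQ(z)-\bT(z)\big)\big]\big|
\le\frac2y\cdot\frac{2s\kappa\sqrt{c_N}\,L^2}{N\,(y/2)^4}
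=\frac{64\,s\kappa\sqrt{c_N}\,L^2}{N\,y^5}.
\]
Dividing by $|\zeta|ML$ and using $|\zeta|^{-1}y^{-5}\le32|z|^2/\delta_z^5$ yields \eqref{eq:bias}. \qed

\subsection{Proof of the almost sure convergence.}\label{sec:as}

We now work under the assumptions of (iv). Let $h_N(z)$ be the left-hand side of \eqref{eq:as}, and fix $z$. Since $\frac{L}{MN}=c_N/M^2$, estimate \eqref{eq:bias} gives $\E h_N(z)\to0$. By Lemma \ref{lem:variance} and \eqref{eq:theta},
\[
\mathbb{P}\big(|h_N(z)^\circ|>\varepsilon\big)\le4e^{-b\varepsilon^2MN}
\]
for some $b>0$ independent of $N$. The Borel--Cantelli lemma shows that, almost surely, $h_N\to0$ on a countable dense subset of $\C\setminus\R^+$. The $h_N$ are holomorphic and locally uniformly bounded, hence locally equicontinuous, and \eqref{eq:as} follows.

Take $\bA_N=\bI$ and fix an outcome for which \eqref{eq:as} holds. The sequence $(\mu_N)$ is tight by Proposition \ref{prop:T}. So every subsequence has a further subsequence along which $\mu_N$ converges weakly to a probability measure $\mu$. Along it, the Stieltjes transform of $\hat\mu_N$ converges to that of $\mu$ by \eqref{eq:as}, so $\hat\mu_N$ also converges weakly to $\mu$. Therefore $\int\phi\,d\hat\mu_N-\int\phi\,d\mu_N\to0$ for every bounded continuous $\phi$. This completes the proof of Theorem \ref{thm:main}. \qed

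\begin{rem}
The parameter $\kappa$ entered only through \eqref{eq:sum}. The sum in \eqref{eq:cov} may instead be written as an integral over $\nu\in[0,1]$, with
\[
\bU_\nu=\diag\big(\mathcal{S}_1(\nu),\ldots,\mathcal{S}_M(\nu)\big)\otimes\big(e^{2\ii\pi\nu(i-i')}\big)_{i,i'},\qquad
(\bV_\nu)_{j',j}=e^{2\ii\pi\nu(j-j')}.
\]
Here $\frac1N\|\bU_\nu\|_F\|\bV_\nu\|_F\le s\sqrt M\,L$. The same proof then gives \eqref{eq:bias} with $2\kappa\sqrt{c_N}$ replaced by $s\sqrt M$. When $s$ and $c_N$ are bounded, the bias is thus $\mathcal{O}(M^{-3/2})$ without any summability condition. In particular, (iv) remains true without the assumption on $\kappa$.
\end{rem}

\end{document}
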